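# An Optimal Berry–Esseen Theorem for Auditing Individual Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue, Yurochkin and Sun audit ML models with the FaiTH statistic, the optimal value of a transport problem, and derive its limit law on finite sample spaces. We prove a Berry–Esseen bound for this statistic on every Polish sample space, for every bounded loss and every transportation cost. The error is at most $CM/(\sigma_n\sqrt n)$, where $M$ bounds the loss, $\sigma_n$ is a standard deviation, and $C$ is an absolute constant. This order is optimal. The approximating law is that of the minimum of a Gaussian process with drift. The drift cannot be dropped: convergence to the limit law can be arbitrarily slow, and the $m$-out-of-$n$ bootstrap test does not hold its level uniformly.

## 1 Introduction

An ML model that screens loan or job applicants is individually fair if it treats comparable people alike (Dwork et al., 2012). Xue et al. (2020) proposed to check this by moving the audit data towards comparable inputs, within a transportation budget, so as to raise the loss as much as possible. The largest increase is their Fair Transport Hypothesis (FaiTH) statistic. Their main theorem identifies its asymptotic distribution, which need not be Gaussian.

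That theorem concerns a fixed distribution on a finite sample space, and it comes without an error bound. An auditor, however, often has continuous features, or more categories than observations. The value function is also nonsmooth, so the limit law can change abruptly under a perturbation that the data cannot detect.

In this paper, we replace the limit theorem with a finite-sample approximation (Theorem 3.1). It has three features:

1. it is *general*: the sample space is any Polish space, and we assume no continuity of the loss or cost, no curvature, and no uniqueness of optimizers;
2. it is *uniform*: the constant does not depend on the sample space, the model, the fair metric, the budget, or the data distribution;
3. it is *optimal*: the error has the same order as in the classical Berry–Esseen theorem for one bounded sample mean.

The proof uses only that the dual problem minimizes an average of bounded, monotone, convex functions of one variable, plus a linear term. The result therefore also covers other statistics, such as the empirical conditional value-at-risk of a bounded variable.

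### 1.1 Related work

Maity et al. (2021) handle continuous features by replacing the transport problem with a gradient flow, which changes the quantity being audited. We keep the original statistic and work with its one-dimensional dual (Blanchet and Murthy, 2019; Yurochkin et al., 2020).

Limit laws for optimal values of stochastic programs go back to Shapiro (1991); see also Guigues et al. (2018) and Nguyen et al. (2026). Blanchet and Shapiro (2023) treat shrinking transport balls. Extending the *limit law* of Xue et al. to general spaces is within reach of this theory, and we do not count that extension as our contribution. Our contribution is the error bound.

The closest quantitative results are Gaussian approximations over rectangles in $\mathbb R^p$. For unrestricted covariances, the rate $n^{-1/4}$ of Chernozhukov et al. (2022) was recently improved to $n^{-1/2}$, up to logarithms, by Lopes and Masini (2026) and Chernozhukov et al. (2026). The best bound we know, from arXiv:2612.19649, has order $Bg\log(ep)/\sqrt n$. Here $B$ bounds the standardized coordinates and $g$ is their Gaussian width. That bound is sharp for general vectors. Applied to a polynomially fine grid of dual variables, it gives the rate $\log n/\sqrt n$ for our problem. We remove both the logarithm and the width by a different argument, which exploits convexity.

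We borrow three classical ideas: counting level crossings as in Rice's formula (Azaïs and Wschebor, 2009), Fourier smoothing (Bhattacharya and Rao, 1976), and Nazarov's anti-concentration argument in the form given by Chernozhukov et al. (2017).

## 2 The audit value and its dual

**Mathematical preliminaries.** Let $\mathcal Z$ be a Polish space. We assume that

- (A1) the loss $\ell:\mathcal Z\to[0,M]$ of the audited model is Borel;
- (A2) the cost $c:\mathcal Z\times\mathcal Z\to[0,\infty]$ is Borel, and $c(z,z)=0$.

An infinite cost forbids a move. For a budget $\varepsilon$, the audit value of a distribution $P$ is
$$
\psi(P)=\sup\Big\{\int(\ell(z')-\ell(z))\,d\Pi(z,z'):\ \Pi(\cdot\times\mathcal Z)=P,\ \int c\,d\Pi\le\varepsilon\Big\}.
$$
The FaiTH statistic is $\psi(P_n)$, where $P_n$ is the empirical distribution of IID samples $Z_1,\dots,Z_n\sim P_\star$. If $\varepsilon=0$, it is a sample mean and the classical Berry–Esseen theorem applies. We therefore take $\varepsilon>0$.

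When transport is charged at price $\nu\ge0$, the best net gain available at $z$ is
$$
r_\nu(z)=\sup_{z':\,c(z,z')<\infty}\{\ell(z')-\ell(z)-\nu c(z,z')\}.
$$
We need the following version of a known duality result. We write $Ph=\int h\,dP$.

**Proposition 2.1.** *For every $z$, the map $\nu\mapsto r_\nu(z)$ is continuous, convex and nonincreasing, with values in $[0,M]$. Each $r_\nu$ is universally measurable, and*
$$
\psi(P)=\min_{\nu\ge0}\{\varepsilon\nu+Pr_\nu\}.\tag{1}
$$

All our lower bounds come from one example.

**Example 2.2.** A sample point is a triple $(x,y,j)\in[0,1]\times\{0,1\}\times\{0,1,2\}$. Its loss is $0$, $y$ or $y+x$ for $j=0$, $1$ or $2$. Only $j$ may be changed, at cost $|\mathbf 1\{j=2\}-\mathbf 1\{j'=2\}|$. The budget is $\varepsilon=1/2$. Under $P_\star$, we have $j=0$, and $x$ and $y$ are independent. Thus $M=2$ and $r_\nu=y+(x-\nu)_+$ almost surely.

## 3 Finite-sample distribution of the FaiTH statistic

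This section states the bound, shows that it is sharp, and outlines the proof. Full proofs are in the Supplementary Materials.

### 3.1 Berry–Esseen bound

Let $F(\nu)=\varepsilon\nu+P_\star r_\nu$ be the dual objective, $\psi_\star=\psi(P_\star)$ its minimum, and $\Lambda=[\nu_-,\nu_+]$ its set of minimizers. Let $G$ be a continuous centered Gaussian process with covariance $\operatorname{Cov}_{P_\star}(r_\nu,r_{\nu'})$. Define
$$
T_n=\sqrt n\{\psi(P_n)-\psi_\star\},\qquad
\tilde T_n=\min_{\nu\ge0}\big\{\sqrt n\,(F(\nu)-\psi_\star)+G(\nu)\big\}.
$$
The relevant variance is the smallest one among nearly optimal prices:
$$
\sigma_n^2=\min\Big\{\operatorname{Var}_{P_\star}(r_\nu):\ F(\nu)\le\psi_\star+M\sqrt{\tfrac{\log n}{n}}\Big\}.
$$
Write $d_K(A,B)=\sup_t|\mathbb P(A\le t)-\mathbb P(B\le t)|$.

**Theorem 3.1** (Berry–Esseen bound for the FaiTH statistic). *There is an absolute constant $C$ such that, under (A1) and (A2), for every $P_\star$, $\varepsilon>0$ and $n\ge2$,*
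$$
d_K(T_n,\tilde T_n)\le\frac{CM}{\sigma_n\sqrt n}.
$$
*The same bound holds if $\psi$ is defined by (1), for any measurable family $r_\nu$ with values in $[0,M]$ that is continuous, convex and nonincreasing in $\nu$.*

The bound is void when $\sigma_n=0$, but the theorem still yields the limit law in that case.

**Corollary 3.2.** *Let $T_\infty=\min_{\nu\in\Lambda}G(\nu)$.*

1. *We always have $T_n\xrightarrow{d}T_\infty=\min\{G(\nu_-),G(\nu_+)\}$.*
2. *If $\mathcal Z$ is finite and $\sigma_\infty^2=\min_{\nu\in\Lambda}\operatorname{Var}(r_\nu)>0$, then $d_K(T_n,T_\infty)\le 2CM/(\sigma_\infty\sqrt n)$ for all large $n$.*

For finite $\mathcal Z$, part 1 is the main theorem of Xue et al. (2020), with all dual variables except $\nu$ eliminated. The next result shows that the order of the error is optimal, and that $\tilde T_n$ cannot be replaced by $T_\infty$.

**Proposition 3.3** (Sharpness). *Consider Example 2.2.*

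1. *Let $x=0$ and $y\sim\operatorname{Bernoulli}(p)$, so that $\sigma_n^2=p(1-p)$. If $\sigma_n\sqrt n\ge1$, then $T_n$ is at distance at least $1/(14\sigma_n\sqrt n)$ from every continuous law, including that of $\tilde T_n$.*
2. *For every strictly decreasing sequence $\delta_n\to0$ with $\delta_1\le1/2$, there is a fixed $P_\star$ such that $\sigma_n\ge1/2$ and $d_K(T_n,T_\infty)\ge\delta_n/C'-C'/\sqrt n$ for all $n\ge2$. Here $C'$ is absolute.*

### 3.2 Level crossings of convex processes

A convex function crosses each level upwards at most once. The following identity is a smoothed form of this fact.

**Lemma 3.4.** *Let $K$ be a continuous probability density and $\varphi(x)=\int_x^\infty K$. For $y\in C^1[a,a']$, put $\underline y(\nu)=\min_{[\nu,a']}y$. Then*
$$
\varphi\big(\min_{[a,a']}y\big)=\varphi(y(a'))+\int_a^{a'}K(y(\nu))\,y'(\nu)_+\,\mathbf 1\{y(\nu)=\underline y(\nu)\}\,d\nu .
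$$
*If $y$ is convex, the indicator may be omitted.*

Thus the law of the minimum of a convex process is determined by the joint laws of its value and slope at single points.

### 3.3 Proof sketch of Theorem 3.1

We apply Lemma 3.4 to the empirical dual objective and to its Gaussian counterpart. A two-dimensional local limit theorem compares the two integrands. The Gaussian process is not convex, but the variance of an increment of its slope is controlled by the mean of that increment. This makes repeated crossings rare.

Slopes at price $\nu$ can be as large as $1/\nu$, so integrating these errors directly costs a factor $\int d\nu/\nu\approx\log n$. To avoid it, we discard the prices below a cutoff that depends on the level being crossed. The discarded prices contribute only $O(M/(\sigma_n\sqrt n))$. Above the cutoff, convexity makes the errors summable over dyadic ranges of prices (Lemma A.6).

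## 4 Consequences for testing fairness

### 4.1 What the bootstrap approximates

Since $C$ is absolute, we may apply Theorem 3.1 with $P_n$ as the population. Let $P_m^*$ be the empirical distribution of $m$ draws from $P_n$. Define $\hat\sigma_m$ like $\sigma_m$, with $P_n$ in place of $P_\star$. For independent standard normal $\xi_i$, put
$$
F_n(\nu)=\varepsilon\nu+P_nr_\nu,\qquad G_n(\nu)=n^{-1/2}\sum_{i=1}^n\xi_i\,(r_\nu(Z_i)-P_nr_\nu).
$$

**Corollary 4.1.** *For every data set and every $m\ge2$, conditionally on the data,*
$$
d_K\Big(\sqrt m\{\psi(P_m^*)-\psi(P_n)\},\ \min_{\nu\ge0}\big\{\sqrt m\,(F_n(\nu)-\psi(P_n))+G_n(\nu)\big\}\Big)\le\frac{CM}{\hat\sigma_m\sqrt m}.
$$

### 4.2 The level of the bootstrap test

Xue et al. (2020) reject $H_0:\psi_\star\le\delta$ when $\sqrt n\{\psi(P_n)-\delta\}$ exceeds the $(1-\alpha)$-quantile of this bootstrap law, with $m\to\infty$ and $m/n\to0$. By Corollary 4.1, the bootstrap scales the drift by $\sqrt m$, whereas the sampling distribution scales it by $\sqrt n$. A weaker drift lowers the minimum, and hence the critical value.

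**Proposition 4.2.** *Restrict Example 2.2 to $x\in\{0,1\}$, and let $\delta=1$ and $\alpha\in(0,1)$. For every sequence $m\to\infty$ with $m/n\to0$,*
$$
\liminf_{n\to\infty}\ \sup_{P_\star:\,\psi(P_\star)\le\delta}\mathbb P(\text{the test rejects})>\alpha .
$$

Xue et al. state that their test controls the level uniformly over the null hypothesis. Proposition 4.2 is a counterexample to the uniformity. It does not contradict validity at a fixed distribution.

## 5 Summary and discussion

We approximated the law of the FaiTH statistic as accurately as the normal law approximates that of a bounded sample mean, with no restriction on the size or dimension of the sample space. Like the limit law, the approximation depends on $P_\star$, so it is not by itself a confidence procedure. The proof needs a bounded loss and a single budget constraint, and we have not tracked the value of $C$.

# Supplementary Materials

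## A Proofs

Throughout, $C$ denotes absolute constants that may change from line to line. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$.

### A.1 Proof of the proposition in Section 2

The function $\nu\mapsto r_\nu(z)$ is a supremum of nonincreasing affine functions, all at most $M$ and one of them zero. It is therefore convex, nonincreasing, lower semicontinuous and $[0,M]$-valued. These properties imply continuity on $[0,\infty)$.

The supremum of a Borel function over the sections of a Borel set is universally measurable, and it has universally measurable $\delta$-maximizers for every $\delta>0$ (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50).

Let $v(x)$ be the audit value with budget $x\ge0$. It is bounded and nondecreasing, and mixing couplings shows that it is concave. The quantity $\sup_x\{v(x)-\nu x\}$ is the supremum of $\int(\ell(z')-\ell(z)-\nu c)\,d\Pi$ over $\Pi$ of finite cost with first marginal $P$. This is at most $Pr_\nu$.

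For the reverse inequality, move $z$ to a $\delta$-maximizer if that costs at most $j$, and leave it in place otherwise. Let $j\to\infty$ and then $\delta\to0$. Thus $\sup_x\{v(x)-\nu x\}=Pr_\nu$. It follows that $v(\varepsilon)\le\varepsilon\nu+Pr_\nu$, with equality when $\nu$ is a supergradient of $v$ at $\varepsilon>0$. $\square$

### A.2 Proof of the main theorem in Section 3

*Proof of Lemma 3.4.* The function $\underline y$ is Lipschitz and nondecreasing. It is locally constant on $\{y>\underline y\}$, and $\underline y'=y'$ almost everywhere on $\{y=\underline y\}$. Integrate the derivative of $\varphi(\underline y)$. If $y$ is convex, then $y'(\nu)>0$ implies $y(\nu)=\underline y(\nu)$. $\square$

We now prove Theorem 3.1. The notation introduced below, including $m$ and $\alpha$, is local to this subsection.

#### Reductions and notation

Dividing $r$ and $\varepsilon$ by $M$, we take $M=1$. We may assume that $\alpha_*=\sigma_n\sqrt n$ exceeds a large absolute constant, since otherwise the bound is trivial.

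By monotonicity, $\mathbb E(G(\nu)-G(\nu'))^2\le|P_\star r_\nu-P_\star r_{\nu'}|$. So $G$ has a version that is continuous on $[0,\infty]$. The Sudakov–Fernique comparison with Brownian motion gives $\mathbb E\sup_\nu\{G(\nu_-)-G(\nu)\}\le1$. These differences have variance at most $1/4$, so Gaussian concentration gives
$$
\mathbb P\big(\sup_\nu\{G(\nu_-)-G(\nu)\}\ge1+x\big)\le e^{-2x^2},\qquad x\ge0.\tag{2}
$$

We may also assume that $r$ and $G$ are smooth in $\nu$. Indeed, replace $r_\nu$ by $\int r_{\nu+\delta x}\vartheta(x)\,dx$, where $\vartheta$ is a smooth density supported in $(0,1)$, and average $G$ in the same way. The hypotheses are preserved. As $\delta\to0$, the paths of $r$ and $G$, the function $F$, and the variances converge uniformly in $\nu$. Hence $T_n$ and $\tilde T_n$ converge almost surely. By compactness, the lower limit of the new $\sigma_n$ is at least the old one. The bound passes to the limit at common continuity points of the two distribution functions, and then everywhere by right-continuity.

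Put $s_\nu=-\partial_\nu r_\nu$. It is nonincreasing in $\nu$ with integral at most $1$, so $0\le s_\nu\le1/\nu$.

For a bounded function $h$ of one observation, write
$$
S[h]=\sum_{i=1}^nh(Z_i),\qquad \bar h=h-\mathbb Eh,\qquad \|h\|^2=n\operatorname{Var}(h).
$$
Let $\tilde S[h]$ be jointly Gaussian variables with the same means and covariances as the $S[h]$. We often use the inequality
$$
0\le h\le B\quad\Longrightarrow\quad\|h\|^2\le B\,n\mathbb Eh.\tag{3}
$$
If $|\bar h|\le1$, the classical Berry–Esseen theorem gives
$$
d_K(S[h],\tilde S[h])\lesssim1/\|h\|,\qquad \sup_x\mathbb P(x\le S[h]\le x+1)\lesssim1/\|h\|.\tag{4}
$$

Fix a level $t\in\mathbb R$ and set
$$
g_\nu=\varepsilon\nu+r_\nu-t/n,\qquad X(\nu)=S[g_\nu],\qquad\tilde X(\nu)=\tilde S[g_\nu],
$$
$$
m(\nu)=n\mathbb Eg_\nu,\qquad\alpha(\nu)=\|g_\nu\|,\qquad\beta(\nu)=\|g'_\nu\|.
$$
The letter $Y$ stands for either $X$ or $\tilde X$. We must show that
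$$
|\mathbb P(\min X\le0)-\mathbb P(\min\tilde X\le0)|\lesssim1/\alpha_* .
$$

#### Localization

**Lemma A.1.** *Let $h_x$ be a family of $[0,B]$-valued functions, monotone in the real parameter $x$, with $\tilde S[h_x]$ continuous in $x$. Then $D=\sup_x(-\tilde S[h_x])_+$ satisfies $\mathbb P(D>yB)\lesssim e^{-y/C}$.*

*Moreover, let $u$ be centered, with $|u|\le1$ and $\|u\|>0$. There is a variable $D^\circ$ with the same tail bound such that $D\le D^\circ$ on $\{|\tilde S[u]|\le\|u\|^2/2\}$. It depends only on Gaussian variables uncorrelated with $\tilde S[u]$.*

*Proof.* Let $e_x=n\mathbb Eh_x$, and regress on $\tilde S[u]$:
$$
\tilde S[h_x]=e_x+\frac{n\mathbb E[h_xu]}{\|u\|^2}\tilde S[u]+N_x .
$$
Since $|n\mathbb E[h_xu]|\le e_x$, we can take $D^\circ=\sup_x(-e_x/2-N_x)_+$. By (3), $\mathbb EN_x^2\le Be_x$ and $\mathbb E(N_x-N_{x'})^2\le B|e_x-e_{x'}|$. Comparison with Brownian motion gives $\mathbb E\sup_{e_x\le e}(-N_x)_+\le\sqrt{Be}$.

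If $D^\circ>yB$, then for some $j\ge0$ the supremum of $-N_x$ over $\{e_x\le2^jyB\}$ exceeds $2^jyB/4$. For $y\ge16$, Gaussian concentration bounds the probability of this by
$$
\sum_{j\ge0}\exp\big\{-\tfrac12(\sqrt{2^jy}/4-1)^2\big\}\lesssim e^{-y/C}.
$$
The same argument without the regression bounds $D$. $\square$

Let $0\le\nu\le a\le a'$. We have $g_\nu=g_a-(a-\nu)g'_{a'}+\int_\nu^a(s_x-s_{a'})\,dx$. The integral lies in $[0,1]$ and is monotone in $\nu$. Therefore
$$
\min_{\nu\le a}Y(\nu)\ge Y(a)-aY'(a')_+-D,\tag{5}
$$
where $D=0$ if $Y=X$, and $D$ is as in Lemma A.1 with $B=1$ if $Y=\tilde X$.

**Lemma A.2.** *Suppose $\alpha(a)\ge1$, and let $D$ be as in (5). Let $V=S[v]$ if $Y=X$, and $V=\tilde S[v]$ if $Y=\tilde X$. Assume that $|\bar v|\le2$ and $\operatorname{Var}V+48\,\mathbb EV\le50$. Then, for $x\in\mathbb R$ and $y\ge0$,*
$$
\mathbb P\big(0<Y(a)+x\le y+2V_++2D\big)\lesssim(1+y)/\alpha(a).
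$$

*Proof.* For $\theta=1/48$, we have $\mathbb Ee^{\theta V}\le\exp(\theta\,\mathbb EV+\theta^2\operatorname{Var}V)\lesssim1$. Tilt the probability measure by $e^{\theta V}$. In the Gaussian case this only shifts means. In the other case the observations remain IID, with density at least $e^{-4\theta}$ relative to $P_\star$. So the variance of $g_a$ shrinks by at most this factor.

By (4), applied under the tilted measure, every interval $A$ of length one satisfies
$$
\mathbb P(Y(a)\in A,\ V>j/4)\lesssim e^{-j/C}/\alpha(a).
$$
Apply Lemma A.1 with $u=\bar g_a$. By independence, the same bound holds with $D^\circ$ in place of $V$. Also $\mathbb P(D>D^\circ)\le2e^{-\alpha(a)^2/8}$.

On the event in the lemma, either $Y(a)+x\in(0,y+1]$, or there is an integer $j\ge1$ with $Y(a)+x-y\in(j,j+1]$ and $\max(V,D)>j/4$. Sum over $j$. $\square$

**Lemma A.3.** *Let $L=\alpha_*^{1/10}$. After a linear rescaling of $\nu$, there is a compact interval $I\subset[1/L,\infty)$ with the following properties. Neither the rescaling nor $I$ depends on $t$.*

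1. *$|\mathbb P(\min_{\nu\ge0}Y\le0)-\mathbb P(\min_IY\le0)|\lesssim1/\alpha_*$.*
2. *Let $\nu_\dagger$ minimize $\alpha$ on $I$. Then $\alpha_\dagger=\alpha(\nu_\dagger)\ge\alpha_*$, and for $\nu,\nu'\in I$,*
$$
\beta(\nu)\le1+L\sqrt{2/\nu},\qquad\|g_\nu-g_{\nu'}\|\le\tfrac54|\nu-\nu'|+2L^2,\qquad\alpha(\nu)\asymp\alpha_\dagger+|\nu-\nu_\dagger|.
$$
3. *The distribution function of $\min_I\tilde X$ is $(C/\alpha_*)$-Lipschitz.*

*Proof.* The continuous function $m'(\nu)-L(\beta(\nu)+1/\nu)$ tends to $-\infty$ at $0$ and to $n\varepsilon$ at $\infty$. Let $\nu_0$ be a zero. Rescaling $\nu$, and $\varepsilon$ inversely, changes neither the hypotheses nor $T_n$, $\tilde T_n$ and $\sigma_n$. We can therefore arrange that
$$
\beta(\nu_0)+1/\nu_0=1,\qquad m'(\nu_0)=L.
$$
In particular, $\nu_0\ge1$ and $\nu_0>\nu_-$. Define
$$
a=\min\{\nu\ge1/L:m'(\nu)\ge-L^2\},\qquad J=\{F\le\psi_\star+\sqrt{\log n/n}\},\qquad I=J\cap[a,\nu_0].
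$$
If $a>\nu_-$, then $a=1/L$ and $m(a)-m(\nu_-)\le aL=1$, so $a\in J$. Thus $I$ is nonempty, and either $a\le\min J$ or $a\in J$.

*Part 2.* Since $I\subset J$, we have $\alpha_\dagger\ge\alpha_*$. For $\nu\in[a,\nu_0]$, the function $\delta_\nu=g'_{\nu_0}-g'_\nu$ lies in $[0,1/\nu]$, and $n\mathbb E\delta_\nu\le2L^2$. By (3),
$$
\|\delta_\nu\|\le L\sqrt{2/\nu}.\tag{6}
$$
This gives the bound on $\beta$. For $d=\nu'-\nu\ge0$, the integral $\int_\nu^{\nu'}\delta_x\,dx$ lies in $[0,1]$. So (3) also gives
$$
\|g_{\nu'}-g_\nu-d\,g'_{\nu_0}\|\le L\sqrt{2d}\le d/4+2L^2 .
$$
This proves the second bound, and the upper bound on $\alpha$ because $2L^2\le\alpha_*$.

If $\beta(\nu_0)\ge1/2$, the last display gives $\alpha(\nu)\ge|\nu-\nu_\dagger|/4-2\alpha_\dagger$. Otherwise $\nu_0<2$, so $|\nu-\nu_\dagger|\le2$. In both cases, the lower bound follows on using $\alpha\ge\alpha_\dagger$.

*Part 1.* Let $\nu$ be an endpoint of $J$ at which its defining inequality is an equality. Hoeffding's inequality gives $\mathbb P(X(\nu)\le X(\nu_-))\le n^{-2}$. By convexity, $X$ attains its minimum in $J$ with probability at least $1-2n^{-2}$. By (2), so does $\tilde X$, with probability at least $1-C/n$.

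The variable $Y'(\nu_0)$ has mean $L$ and variance at most $1$, and $|\bar g'_{\nu_0}|\le1$. Hence $Y'>0$ on $[\nu_0,\infty)$ with probability at least $1-Ce^{-L/C}$. For $X$, this follows from Bernstein's inequality and convexity. For $\tilde X$, use the Gaussian tail bound and Lemma A.1 with $h_x=g'_x-g'_{\nu_0}$. Note that $e^{-L/C}\lesssim1/\alpha_*$.

It remains to discard $\nu<a$ when $a\in J$. There are two cases.

- If $a=1/L$, apply (5) with $a'=\nu_0$, and Lemma A.2 with $V=Y'(\nu_0)/L$.
- Otherwise $m'(a)=-L^2$, $\beta(a)^2\le6L^3$ and $|\bar g'_a|\le L$. Bernstein's inequality, or the Gaussian tail bound, gives $\mathbb P(Y'(a)>0)\le e^{-L/C}$. Apply (5) with $a'=a$, and Lemma A.2 with $V=0$.

*Part 3.* Let $N_1,\dots,N_p$ be jointly Gaussian and standard, with marginal density $\phi$, and let $c_i$ be constants. Let $\pi_i(v)$ be the conditional probability, given $N_i=v$, that $i$ is the first maximizer of $j\mapsto N_j-c_j$. Correlations are at most one, so regression on $N_i$ shows that $\pi_i$ is nondecreasing. Since $\phi(v_0)\le\int_{v_0}^\infty|v|\phi(v)\,dv$, the density of the maximum at $y$ is
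$$
\sum_i\phi(y+c_i)\pi_i(y+c_i)\le\sum_i\int|v|\phi(v)\pi_i(v)\,dv\le\mathbb E\max_i|N_i|.
$$
On any finite subset of $I$, the event $0<\min\tilde X\le x$ implies $0<\min(\tilde X/\alpha)\le x/\alpha_*$. As $t$ is arbitrary, passing to finer subsets reduces the claim to $\mathbb E\sup_I|\tilde X-m|/\alpha\lesssim1$.

Integrate $g'_x=g'_{\nu_0}-\delta_x$ from $\nu_\dagger$ and use part 2. This gives
$$
\sup_I\frac{|\tilde X-m|}{\alpha}\lesssim\frac{|\tilde S[\bar g_{\nu_\dagger}]|}{\alpha_\dagger}+|\tilde S[\bar g'_{\nu_0}]|+\int_I\frac{|\tilde S[\bar\delta_x]|}{\alpha_\dagger+|x-\nu_\dagger|}\,dx .
$$
The first two terms have expectation at most one. For the third, use (6) and split according to whether $x\le|x-\nu_\dagger|$. Its expectation is at most a constant times $L\int_0^\infty x^{-1/2}(\alpha_\dagger+x)^{-1}dx=\pi L\alpha_\dagger^{-1/2}\lesssim1$. $\square$

#### Comparison at one price

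Fix a small absolute constant $\theta_0\le1/12$. Fix an even Schwartz probability density $K$ whose Fourier transform $\hat K$ is supported in $[-\theta_0,\theta_0]$. Let $\eta,\eta'$ have density $K$ and be independent of each other and of everything else.

**Lemma A.4.** *Let $u,w$ be centered and uncorrelated, with $|u|\le1$, $\alpha=\|u\|\ge1$ and $\gamma=\|w\|$. Let $\omega,\Gamma>0$ satisfy*
$$
|w|\le\Gamma,\qquad\gamma\le\Gamma,\qquad n\mathbb E|w|^3\le\omega\gamma^2,\qquad\Gamma/2\le\gamma+\omega\le2\Gamma .
$$
*Let $p$ and $\tilde p$ be the densities of $(S[u]+\eta,S[w]+\omega\eta')$ and $(\tilde S[u]+\eta,\tilde S[w]+\omega\eta')$. With $H(x,y)=(\alpha\Gamma)^{-1}(1+|x|/\alpha+|y|/\Gamma)^{-10}$,*
$$
p+\tilde p\lesssim H,\qquad|p-\tilde p|\lesssim(1/\alpha+\omega/\Gamma)H .
$$
*The first marginal densities differ by at most $C\alpha^{-2}(1+|x|/\alpha)^{-10}$.*

*Proof.* Divide the coordinates by $\alpha$ and $\Gamma$, and let $\tau=\theta u/\alpha+\xi w/\Gamma$. The two characteristic functions at $(\theta,\xi)$ are
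$$
\chi=(\mathbb Ee^{i\tau})^n\qquad\text{and}\qquad\tilde\chi=e^{-n\mathbb E\tau^2/2},
$$
each multiplied by $\hat K(\theta/\alpha)\hat K(\xi\omega/\Gamma)$. This multiplier has derivatives of each order bounded by absolute constants. It vanishes outside the rectangle $|\theta|\le\theta_0\alpha$, $|\xi|\le\theta_0\Gamma/\omega$.

Let $(\theta,\xi)$ be complex and within $\theta_0$ of this rectangle in each coordinate. Put $\mathsf q=n\mathbb E|\tau|^2=|\theta|^2+|\xi|^2\gamma^2/\Gamma^2$. We have $|\operatorname{Im}\tau|\le2\theta_0$, $|\theta|/\alpha\le2\theta_0$ and $|\xi|\omega/\Gamma\le3\theta_0$. Consequently,
$$
n\mathbb E|\tau|^3\le4\Big(\frac{|\theta|^3}{\alpha}+\frac{|\xi|^3\omega\gamma^2}{\Gamma^3}\Big)\le12\theta_0\mathsf q,\qquad|\theta|^2+|\xi|^2\le8\mathsf q+1 .
$$
The first inequality and Jensen's inequality give $\mathbb E|\tau|^2\le1$, and hence $(\mathbb E|\tau|^2)^2\le\mathbb E|\tau|^3$. Taylor expansion now yields $\mathbb Ee^{i\tau}=e^{-\mathbb E\tau^2/2}(1+\delta)$ with $|\delta|\le C\mathbb E|\tau|^3$, where $C$ does not depend on $\theta_0$.

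Choose $\theta_0$ so small that $n|\delta|\le\mathsf q/4$. Since $\operatorname{Re}\,n\mathbb E\tau^2\ge\mathsf q-4\theta_0^2$, we obtain
$$
|\chi|+|\tilde\chi|\lesssim e^{-\mathsf q/4},\qquad|\chi-\tilde\chi|\lesssim\big(|\theta|^3/\alpha+|\xi|^3\omega/\Gamma\big)e^{-\mathsf q/4}.
$$
By Cauchy's estimates, on the real rectangle the derivatives of $\chi$ and $\tilde\chi$ up to order ten are at most $Ce^{-(\theta^2+\xi^2)/C}$. Those of $\chi-\tilde\chi$ carry the additional factor $1/\alpha+\omega/\Gamma$. Fourier inversion and integration by parts prove the first two claims. For the marginals, use the same argument with $\xi=0$. $\square$

For $\nu\in I$, we regress the slope on the value. Suppressing $\nu$, define
$$
\rho=\frac{n\operatorname{Cov}(g',g)}{\alpha^2},\qquad q=g'-\rho g,\qquad\mu=n\mathbb Eq,\qquad\gamma=\|q\|,\qquad\zeta=\frac m\alpha,
$$
$$
b=\frac1\nu+|\rho|,\qquad\Gamma=\gamma+b,\qquad\omega=\frac{n\mathbb E|\bar q|^3}{\gamma^2}+b\Big(\frac b\Gamma\Big)^{1/4},\qquad k=1+|\zeta|+\frac{|\mu|}\Gamma,
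$$
with $0/0=0$. Then $|\rho|\le\beta/\alpha$, $\gamma\le\beta$, $|\bar q|\le b$ and $\omega\le2b$. Considering $\gamma\le b$ and $\gamma>b$ separately shows that $\gamma+\omega\ge\Gamma/2$. So Lemma A.4 applies to $u=\bar g$ and $w=\bar q$. Write $Q=S[q]$ and $\tilde Q=\tilde S[q]$.

**Lemma A.5.** *At each $\nu\in I$, the quantities*
$$
\big|\mathbb EK(X)X'_+-\mathbb EK(\tilde X)\tilde X'_+\big|\qquad\text{and}\qquad\mathbb E\Big[K(\tilde X)\tilde X'_+\mathbf 1\big\{\tilde X(\nu)>\min_{I\cap[\nu,\infty)}\tilde X\big\}\Big]
$$
*are both at most a constant times*
$$
\mathcal E(\nu)=\frac{\beta+b+|m'|(1+|\zeta|)^{-2}}{\alpha^2}+\frac{\omega}{\alpha k^{1/4}}.
$$

*Proof.* We treat the first quantity in four steps. Steps (i) and (ii) apply equally to $\tilde X$.

(i) Replacing $X'$ by $Q=X'-\rho X$ costs at most $|\rho|\,\mathbb E|X|K(X)\lesssim\beta/\alpha^2$, by (4).

(ii) Next replace $Q$ by $Q+\omega\eta'$. For real $x$,
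$$
0\le\mathbb E(x+\eta')_+-x_+=\mathbb E(\eta'-|x|)_+\lesssim\mathbb E(1+|x+\eta'|)^{-1}.
$$
The cost is thus at most $C\omega\int p(-m,y)(1+|\mu+y|/\omega)^{-1}dy$. This is $\lesssim\omega/(\alpha k)$, because $k\lesssim(1+|\zeta|+|y|/\Gamma)(1+|\mu+y|/\omega)$.

(iii) We are left with $\int(p-\tilde p)(-m,y)(\mu+y)_+\,dy$. The function $(\mu+y)_+$ differs from $\mathbf 1\{\mu>0\}(\mu+y)$ by at most $(|y|-|\mu|)_+$. By Lemma A.4, this difference contributes at most a constant times
$$
\Big(\frac1\alpha+\frac\omega\Gamma\Big)\frac{\Gamma}{\alpha k}\le\frac{\beta+b}{\alpha^2}+\frac\omega{\alpha k}.
$$

(iv) Since $\tilde X$ and $\tilde Q$ are independent, the integral against $\mu+y$ equals
$$
\mu\{\mathbb EK(X)-\mathbb EK(\tilde X)\}+\mathbb E\big[K(X)S[w]\big].
$$
The first term is $\lesssim\mathcal E$ in absolute value, by the marginal bound in Lemma A.4 and $|\mu|\le|m'|+\beta|\zeta|$. The second term equals $n\mathbb E[w\,p_1(-m-u)]$, where $p_1$ is the density of $\sum_{i=2}^nu(Z_i)+\eta$. For $|\theta|\le1$ we have $|\mathbb Ee^{i\theta u}|\le e^{-\theta^2\mathbb Eu^2/4}$, so Fourier inversion gives $|p_1''|\lesssim\alpha^{-3}$. Expand $p_1$ about $-m$ and use $\mathbb Ew=\mathbb Euw=0$. The second term is then at most $C\alpha^{-3}n\mathbb E|w|u^2\lesssim\gamma/\alpha^2$ in absolute value.

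We turn to the second quantity. If $\tilde X$ takes a smaller value to the right of $\nu$, its slope is negative somewhere to the right. Hence
$$
\tilde X'(\nu)\le D:=\sup_{x\in I,\,x\ge\nu}\{\tilde X'(\nu)-\tilde X'(x)\}.
$$
Lemma A.1 applies with $h_x=g'_x-g'_\nu$, $B=b$ and $u=\bar g$. By Cauchy–Schwarz, the event $|\tilde S[u]|>\alpha^2/2$ contributes at most $Cb/\alpha^2$. The remainder is at most
$$
\mathbb E\big[K(\tilde X)\,D^\circ\,\mathbf 1\{|\tilde Q|\le D^\circ+b|\tilde X|\}\big],\tag{7}
$$
where $(D^\circ,\tilde Q)$ is independent of $\tilde X(\nu)$.

Let $R=(\Gamma+|\mu|)/b\ge1$. Since $\tilde Q\sim\mathcal N(\mu,\gamma^2)$, we have $\mathbb P(|\tilde Q|\le yb)\lesssim y/R$ for $y\ge1$. Indeed, this is trivial if $R\le6y$. Otherwise the density of $\tilde Q$ on $[-yb,yb]$ is at most $C/(\gamma+|\mu|)\lesssim1/(Rb)$. Splitting according to whether $D^\circ>b\sqrt R$ gives
$$
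\mathbb P(|\tilde Q|\le D^\circ+b|x|)\lesssim(1+|x|)R^{-1/2}.
$$
By Cauchy–Schwarz, conditionally on $\tilde X(\nu)$, the expectation (7) is at most a constant times
$$
bR^{-1/4}\,\mathbb E\big[K(\tilde X)(1+|\tilde X|)\big]\lesssim\frac{b(b/\Gamma)^{1/4}}{\alpha(1+|\zeta|)(1+|\mu|/\Gamma)^{1/4}}\le\frac{\omega}{\alpha k^{1/4}}.\qquad\square
$$

#### Summation over prices

Let $I_0=I\cap(0,\alpha_*/10]$. Since $\alpha_*$ is large, Lemma A.3 gives, for $\nu,\nu'\in I_0$,
$$
\nu\beta\le\alpha_*/2,\qquad\nu|\rho|\le1/2,\qquad b\le2/\nu,\qquad\omega\le4/\nu,\qquad\|g_\nu-g_{\nu'}\|\le\alpha_*/2.\tag{8}
$$
Define the cutoff $\nu_1$ as the largest $\nu\in I_0$ with
$$
(\nu\gamma)^2+48\,\nu\mu\le50.\tag{9}
$$
If there is no such point, let $\nu_1=\min I$. Put $I_1=I\cap[\nu_1,\infty)$.

**Lemma A.6.** $\displaystyle\int_{I_0\cap I_1}\omega k^{-1/4}\,d\nu\lesssim1$.

*Proof.* For $R\ge1$, let $A_R=\{\nu\in I_0\cap I_1:k\le R\}$. It suffices to prove
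$$
\int_{A_R}\omega\,d\nu\lesssim1+\log R,\tag{10}
$$
since the lemma then follows by summing over dyadic ranges of $k$. If $R>\alpha_*/2$, then (10) follows from $\omega\le4/\nu$ and $I_0\subset[1/L,\alpha_*]$. So let $R\le\alpha_*/2$, and suppose that $A_R$ is nonempty.

Let $\nu_2=\max A_R$. A subscript $2$ denotes evaluation at $\nu_2$. Fix $\nu\in A_R$ with $\nu_1<\nu<\nu_2$, and put $d=\nu_2-\nu$. By convexity,
$$
0\le g_2-g-d\,g'\le d\,(g_2'-g'),\qquad0\le g_2'-g'\le1/\nu .
$$
Since $|\rho_2|d\le1/2$, the function $h=(g'_2-g')-\rho_2(g_2-g-d\,g')$ takes values in $[0,2/\nu]$. Substitution gives
$$
q_2=\kappa q+\lambda g+h,\qquad\kappa=1-\rho_2d\in[\tfrac12,\tfrac32],\qquad\lambda=\kappa\rho-\rho_2 .\tag{11}
$$
Let $e=n\mathbb Eh\ge0$. By (3), $\|h\|^2\le2e/\nu$.

Take the covariance of (11) with $g$. Since $q_2$ is uncorrelated with $g_2$, (8) gives $|n\operatorname{Cov}(q_2,g)|\le\gamma_2\alpha/2$. Also $|n\operatorname{Cov}(h,g)|\le\min(e,\alpha\|h\|)$. Hence
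$$
|\lambda|\alpha\le\gamma_2/2+\min(e/\alpha,\|h\|).\tag{12}
$$
Taking means in (11) gives $e\le R\Gamma_2-\kappa\mu+|\zeta|(\gamma_2/2+e/\alpha)$. As $|\zeta|\le R\le\alpha/2$, this implies
$$
e\le3R\Gamma_2-2\kappa\mu.\tag{13}
$$
Taking norms in (11), and using (12) and the fact that $q$ is uncorrelated with $g$, we get
$$
\gamma\le2\gamma_2+2\|h\|,\qquad\gamma_2\le3\gamma+4\|h\|.\tag{14}
$$
We now distinguish three ranges of $\nu\Gamma_2$.

*The range $\nu\Gamma_2\le1/(3R)$ does not occur.* In this range (13) gives $0\le\nu e\le1-2\kappa\nu\mu$. For either sign of $\mu$, it follows that $\nu e\le3(1-\nu\mu)$. By (14),
$$
(\nu\gamma)^2\le8(\nu\gamma_2)^2+16\nu e\le49-48\nu\mu .
$$
So $\nu$ satisfies (9), which contradicts $\nu>\nu_1$.

*The range $1/(3R)<\nu\Gamma_2<3600R$.* Since $\omega\le4/\nu$, this range contributes at most $C(1+\log R)$ to (10).

*The range $\nu\Gamma_2\ge3600R$.* Here $b,b_2\le2/\nu\le\Gamma_2/2\le\gamma_2$. By (13) and $|\mu|\le R\Gamma$, we have $e\le9R(\gamma+\gamma_2)$. Therefore
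$$
\|h\|^2\le18R(\gamma+\gamma_2)/\nu\le(\gamma+\gamma_2)^2/100 .
$$
Now (14) gives $\gamma\asymp\gamma_2\asymp\Gamma_2$, and (12) gives $|\lambda|\lesssim\gamma_2/\alpha$. Center (11) and take third moments. Using $|\bar q_2|\le2/\nu_2$, $|\bar g|\le1$ and $|\bar h|\le2/\nu$, we find
$$
n\mathbb E|\bar q|^3\lesssim\frac{\gamma_2^2}{\nu_2}+\frac{\gamma_2^3}{\alpha}+\frac e{\nu^2}.
$$
By (8), $\gamma_2/\alpha\le1/\nu_2$. Hence
$$
\omega\lesssim\frac1{\nu_2}+\frac{R}{\Gamma_2\nu^2}+\frac1{\Gamma_2^{1/4}\nu^{5/4}}.
$$
The integral of the right side over $[3600R/\Gamma_2,\nu_2]$ is bounded by an absolute constant. This proves (10). $\square$

#### Completion of the proof of Theorem 3.1

*The integrated error.* By Lemma A.3, $\int_I\alpha^{-2}\lesssim1/\alpha_*$. Since $\nu\ge1/L$ on $I$, we also have $\beta+b\lesssim1+L/\sqrt\nu$. Splitting at $\nu=L^2$ gives
$$
\int_I\frac{\beta+b}{\alpha^2}\,d\nu\lesssim\frac1{\alpha_*}+\frac{L^2}{\alpha_*^2}\lesssim\frac1{\alpha_*}.
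$$
The convex function $m$ has at most two monotone pieces. On the set $\{A\le\alpha<2A\}$, the term of $\mathcal E$ containing $m'$ therefore integrates to at most
$$
A^{-2}\int|m'|\big(1+|m|/(2A)\big)^{-2}d\nu\le8/A.
$$
Summing over $A=2^j\alpha_*$ gives $C/\alpha_*$.

On $I\setminus I_0$, we use $\omega/\alpha\le2/(\nu\alpha)+2\beta/\alpha^2$. Cauchy–Schwarz gives $\int_{I\setminus I_0}(\nu\alpha)^{-1}d\nu\lesssim1/\alpha_*$. On $I_0\cap I_1$, we use Lemma A.6. Altogether,
$$
\int_{I_1}\mathcal E\,d\nu\lesssim1/\alpha_* .
$$

*The smoothed comparison.* Since $K$ is even, the function $\varphi$ in Lemma 3.4 is $\varphi(x)=\mathbb P(x+\eta\le0)$. Apply that lemma on $I_1$ to $X$ and to $\tilde X$. Bound the endpoint terms by (4) and the integrands by Lemma A.5. This gives
$$
\big|\mathbb P(\min_{I_1}X+\eta\le0)-\mathbb P(\min_{I_1}\tilde X+\eta\le0)\big|\lesssim1/\alpha_*.\tag{15}
$$

*Removing the cutoff.* If $I_1\ne I$, then (9) holds at $\nu_1$. So $V=\nu_1\{Y'(\nu_1)-\rho(\nu_1)Y(\nu_1)\}$ satisfies the hypotheses of Lemma A.2. By (5) and (8), the event $\min_IY+\eta\le0<\min_{I_1}Y+\eta$ implies
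$$
0<Y(\nu_1)+\eta\le V_++\tfrac12|Y(\nu_1)|+D.
$$
This in turn implies $0<Y(\nu_1)+\eta\le|\eta|+2V_++2D$. By Lemma A.2, applied conditionally on $\eta$, the event has probability $\lesssim1/\alpha_*$. So (15) holds with $I$ in place of $I_1$.

*Removing the smoothing.* Let $W=\min_IX+t$ and $\tilde W=\min_I\tilde X+t$. These do not depend on $t$. Since $t$ was arbitrary, we have shown that $d_K(W+\eta,\tilde W+\eta)\lesssim1/\alpha_*$. By part 3 of Lemma A.3, for every $x$,
$$
\mathbb P(|W-x|\le1)\,\mathbb P(|\eta|\le1)\le\mathbb P(|W+\eta-x|\le2)\lesssim1/\alpha_* .
$$
Consequently,
$$
d_K(W,W+\eta)\le\sup_x\mathbb P(|W-x|\le|\eta|)\lesssim(1+\mathbb E|\eta|)/\alpha_*,
$$
and the same holds for $\tilde W$. Hence $d_K(W,\tilde W)\lesssim1/\alpha_*$. Part 1 of Lemma A.3 finishes the proof. $\square$

### A.3 Proofs of the remaining results in Section 3

*Proof of Corollary 3.2.* On $\Lambda$, the mean of the convex functions $r_\nu(Z)$ is affine. Hence almost every one of them is affine there, and so is $G$. This gives the formula for $T_\infty$. Since $G$ is bounded and continuous and $F(\nu)\to\infty$, we have $\tilde T_n\to T_\infty$ almost surely.

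Attach an independent fair coin $\xi\in\{0,1\}$ to each observation. For $\kappa>0$, apply Theorem 3.1 to $r_\nu+\kappa\xi$, for which $\sigma_n\ge\kappa/2$. We obtain $T_n+\kappa R_n\xrightarrow{d}T_\infty+\kappa N/2$, where $\mathbb ER_n^2=1/4$ and $N$ is standard normal. Letting $\kappa\to0$ proves part 1.

If $\mathcal Z$ is finite, the functions $r_\nu(z)$ are piecewise linear and eventually constant in $\nu$. The minimum defining $\tilde T_n$ is thus attained in a fixed finite set, consisting of $0$ and the break points. At points of this set outside $\Lambda$, the gap $F-\psi_\star$ is positive. By (2), $\mathbb P(\tilde T_n\ne T_\infty)$ decays exponentially in $n$. Since $\sigma_n\to\sigma_\infty$, part 2 follows. $\square$

*Proof of Proposition 3.3.* In part 1, $\tilde T_n$ is normal, and $n\psi(P_n)$ is binomial with standard deviation $\sigma_n\sqrt n$. By Chebyshev's inequality, the binomial has an atom of mass at least
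$$
\frac{3/4}{4\sigma_n\sqrt n+1}\ge\frac3{20\sigma_n\sqrt n}.
$$
Its distance from any continuous law is at least half of this.

For part 2, let $y$ be a fair coin, so that $\sigma_n\ge1/2$. Let $x$ take each of the values $\frac12\pm\delta_j$, $j\ge1$, with probability $2^{-j-1}$. The set $\Lambda$ consists of the medians of $x$. So $\Lambda=\{\frac12\}$ and $\mathbb P(T_\infty\le0)=\frac12$.

The functions $r_{1/2\pm\delta_n}-r_{1/2}\pm\delta_n\mathbf 1\{x>\frac12\}$ are bounded by one and vanish outside an event of probability $2^{-n}$. Let $B\sim\mathcal N(0,\frac14)$ be the centered Gaussian variable associated with $\mathbf 1\{x>\frac12\}$, defined jointly with $G$. Evaluating at the two prices $\frac12\pm\delta_n$ gives
$$
\tilde T_n\le G(\tfrac12)-\delta_n|B|+n^{-1/2},
$$
except with probability at most $Ce^{-n/C}$.

We can write $G(\frac12)=N/2+G_1$, where $N$ is standard normal and independent of $(G_1,B)$, and $\operatorname{Var}G_1\le1$. Hence $\mathbb P(0<G(\frac12)\le\delta_n|B|)\gtrsim\delta_n$, and $G(\frac12)-\delta_n|B|$ has density at most one. It follows that
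$$
\mathbb P(\tilde T_n\le0)\ge\tfrac12+\delta_n/C-C/\sqrt n.
$$
Theorem 3.1 transfers this bound to $T_n$. $\square$

### A.4 Proofs of the results in Section 4

*Proof of Corollary 4.1.* Given the data, $G_n$ is centered Gaussian with covariance $\operatorname{Cov}_{P_n}(r_\nu,r_{\nu'})$. Apply Theorem 3.1 to the population $P_n$ with sample size $m$. $\square$

*Proof of Proposition 4.2.* For $P$ supported on $\{j=0\}$, formula (1) gives $\psi(P)=Py+\min(\frac12,Px)$. Let $y$ be a fair coin. For large $n$, let $\mathbb P(x=1)=\frac12+(mn)^{-1/4}$. Then $\psi_\star=1$, so $H_0$ holds.

Since $\sqrt n(P_nx-\frac12)\to\infty$ in probability, we have $T_n\xrightarrow{d}N/2$. On the other hand, $\sqrt m(P_nx-\frac12)\to0$ in probability. By the conditional central limit theorem, the bootstrap law converges weakly, in probability, to that of $\{N+\min(N',0)\}/2$. Here $N$ and $N'$ are independent standard normal variables.

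The distribution function of $N+\min(N',0)$ is continuous, strictly increasing, and strictly above that of $N$. Its $(1-\alpha)$-quantile $q$ therefore satisfies $\mathbb P(N>q)>\alpha$. The bootstrap critical value converges in probability to $q/2$, so the rejection probability tends to $\mathbb P(N>q)>\alpha$. $\square$
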